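# On the Trade-off between Training and Search in Alternating Zero-sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately one can evaluate a position of a discounted two-player zero-sum game using $N$ simulator calls before the position is known and $M$ calls afterwards. The players alternate and have $A$ actions each, transitions are deterministic, and the equilibrium value is $\beta$-Hölder on a $d$-dimensional state space. With exact rewards, we show that the minimax error is
$$(N+M)^{-\beta/d}\,M^{-\log(1/\gamma)/\log b}$$
up to a factor $M^{o(1)}$, uniformly in $N$. Here $\gamma$ is the discount factor and $b<A$ is the Saks–Wigderson branching factor. The rate is attained by the Explore-Improve-Supervise method of Shah, Somani, Xie and Xu (2020), followed by one randomized pruned search. The matching lower bound extends the Saks–Wigderson theorem from trees to game graphs that have only slightly more positions than the algorithm has queries. With noisy rewards and no training, we show that $\widetilde O(\varepsilon^{-2})$ calls suffice for accuracy $\varepsilon$ if and only if $b\gamma^2\le 1$.

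## 1 Introduction

Programs such as AlphaGo Zero (Silver et al., 2017) spend computation twice. They first train an evaluation function, and later search from each position that they must play. Jones (2021) found that the two expenses substitute for each other: in Hex, ten times more training saved a factor of about fifteen in search.

Shah et al. (2020) gave a theory of the first expense. Their Explore-Improve-Supervise (EIS) method rests on the observation that a shallow search can shrink errors by more than a supervised learner enlarges them. Their target is the whole value function. We use the same observation on a different question: *what is the smallest possible error at one position, given a training budget and a search budget?*

**Our Contributions.** We answer this question for alternating games with exact rewards (Theorem 7). The optimal error is the product of an approximation rate and the rate of randomized alpha-beta pruning. When training dominates, the two budgets therefore trade off linearly on a logarithmic scale, with an explicit slope. Deterministic algorithms cannot attain this rate.

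The main difficulty is the lower bound. Smoothness limits how many positions can have substantially different values. A hard game must therefore contain *transpositions*, that is, different lines of play that reach the same position, and an algorithm can reuse its work across them. We prove that the Saks–Wigderson bound survives this reuse, as well as a training phase (Theorem 3).

For noisy rewards, we determine exactly when the Monte Carlo exponent $2$ is attainable. Beyond that threshold, our upper and lower exponents do not match.

**Related Work.** For game trees, Knuth and Moore (1975) analyzed alpha-beta pruning, and Snir (1985) showed that random move ordering helps in the worst case. Saks and Wigderson (1986) proved that the zero-error randomized complexity of a tree of height $h$ is $\Theta(b^h)$. Santha (1995) extended this to bounded error. These lower bounds use the disjointness of subtrees.

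For one player, planning at a single state was studied by Kearns et al. (2002), Hren and Munos (2008), and Bubeck and Munos (2010). Their costs do not depend on the state space. Leurent and Maillard (2020) obtain instance-dependent gains by merging states.

**Comparison with Prior Work.** The closest result is due to Belomestny (2026). For one player and deterministic non-expansive dynamics of smoothness $\beta$, he shows that the optimal exponent of $1/\varepsilon$ at one state is
$$\frac{\log A}{\log(1/\gamma)+(\beta/d)\log A}.$$
He also treats certain stochastic dynamics. The idea of balancing a coarse table against a search is already in his work.

We treat two players and two budgets. Alternation replaces $A$ by $b$, which strictly lowers the exponent. It also requires a different lower bound, since an opponent can steer away from a single hidden reward. We assume smoothness only of the equilibrium value, so neither the dynamics nor the Bellman iterates can be interpolated. EIS removes this obstacle. Our hard games have discontinuous dynamics, so our lower bound does not cover the two-player analogue of Belomestny's class.

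**Organization.** Section 2 defines the problem. Section 3 gives the algorithm, and Section 4 states what its modules must satisfy. Section 5 contains the general upper bound and the lower bounds. Section 6 instantiates the modules and derives the rates. Proofs are in the appendices.

## 2 Alternating Markov Games and Minimax Error

### 2.1 Alternating Zero-sum Markov Game

The state space is $\mathcal S=\{1,2\}\times[0,1]^d$, where the first coordinate names the player to move. There are $A\ge2$ actions. Action $a$ at state $s$ pays $r(s,a)\in[-1,1]$ to player 1 and leads to a state $s\circ a$ of the other player. For $\gamma\in(0,1)$, the equilibrium value is the unique bounded solution of
$$V^*(s)=\operatorname*{opt}_a\,\{r(s,a)+\gamma V^*(s\circ a)\},$$
where opt is max for player 1 and min for player 2.

**Assumption 1.** Let $\beta>0$ and $q=\lceil\beta\rceil-1$. For $i=1,2$, the partial derivatives of $V^*(i,\cdot)$ of order at most $q$ are bounded by $1$. Those of order $q$ are $(\beta-q)$-Hölder with constant $1$.

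### 2.2 Minimax Error

Rewards and transitions are unknown. A query at any pair $(s,a)$ returns $s\circ a$ and a reward. The reward is $r(s,a)$ in the *exact model*. In the *noisy model*, independent standard Gaussian noise is added to it.

**Definition 1.** Let $N\ge0$ and $M\ge1$. An $(N,M)$-algorithm makes at most $N$ queries, receives a state $s$, makes at most $M$ further queries, and outputs $\hat V$. The minimax error $\varepsilon^*(N,M)$ is the infimum of those $\varepsilon$ for which some randomized $(N,M)$-algorithm satisfies
$$\mathbb P\big(|\hat V-V^*(s)|\le\varepsilon\big)\ge 2/3$$
for every state $s$ of every game satisfying Assumption 1.

We write
$$b=\frac{A-1+\sqrt{A^2+14A+1}}4,\qquad \lambda=\log\frac1\gamma,\qquad \kappa_b=\frac{\log b}{\lambda},\qquad \kappa_A=\frac{\log A}{\lambda},$$
and $D=d/\beta$, $T=N+M$, $L_x=1+\log x$. Constants $c,C>0$ depend only on $A,\gamma,d,\beta$ and may change from line to line.

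## 3 EIS with a Final Search

The algorithm uses two modules. A call $\mathrm{Improve}(U,\delta,\varepsilon,s)$ takes a model $U$ of uniform accuracy $\delta$ and estimates $V^*(s)$ to accuracy $\varepsilon$. The supervised learning module turns labels of accuracy $\delta/\Lambda$ on a finite set $X_\delta$ into a model of uniform accuracy $\delta$. Since any state may be queried, exploration consists of listing $X_\delta$.

**Algorithm 1** (parameters $J,R,\delta,\varepsilon$).

1. Set $U_0=0$.
2. For $j=1,\dots,J$:
   - *Explore.* List the states $x\in X_{2^{-j}}$.
   - *Improve.* Label each $x$ by the median of $R$ independent calls $\mathrm{Improve}(U_{j-1},2^{1-j},2^{-j}/\Lambda,x)$.
   - *Supervise.* Fit $U_j$ to these labels.
3. Given $s$, output $\mathrm{Improve}(U_J,\delta,\varepsilon,s)$. If the budget does not cover this call, output $U_J(s)$.

Step 2 is the EIS loop. Each of its searches needs to gain only the constant factor $2\Lambda$, so it has constant depth. The only deep search is in Step 3.

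## 4 Properties of Modules

The following are quantitative versions of the improvement and generalization properties of Shah et al. (2020).

### 4.1 Improvement Module

The exponent $\kappa>0$ measures the price of shrinking an error. The exponent $\nu\ge0$ measures the price of averaging out noise.

**Property 1 (Improvement).** For $0<\varepsilon\le\delta\le1$, the call $\mathrm{Improve}(U,\delta,\varepsilon,s)$ makes at most
$$C\,\delta^{-\nu}(\delta/\varepsilon)^{\kappa}L_{\delta/\varepsilon}^{5}$$
queries. If $\|U-V^*\|_\infty\le\delta$, its output is within $\varepsilon$ of $V^*(s)$ with probability at least $3/4$.

### 4.2 Supervised Learning Module

The learner may enlarge label errors by any constant factor. In particular, $\gamma\Lambda$ may exceed $1$.

**Property 2 (Generalization).** There is a constant $\Lambda\ge1$ with the following property. For each $\delta\in(0,1]$ there is a set $X_\delta$ of at most $C\delta^{-D}$ states such that any labels within $\delta/\Lambda$ of $V^*$ on $X_\delta$ yield a fit $U$ with $\|U-V^*\|_\infty\le\delta$.

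## 5 Main Results: Error Guarantees and Lower Bounds

### 5.1 Error Guarantees

**Theorem 2.** Suppose Properties 1 and 2 hold, and let $\delta_T=T^{-1/(D+\nu)}$. Then Algorithm 1 with suitable parameters gives
$$\varepsilon^*(N,M)\le C L_T^{C}\;\delta_T\,\min\big\{1,(M\delta_T^{\nu})^{-1/\kappa}\big\}.$$
If the calls in Step 2 never fail, $L_T$ can be replaced by $L_M$.

### 5.2 Lower Bounds

A *game graph* is a finite acyclic graph whose vertices belong to the two players. Each inner vertex has $A$ successors, not necessarily distinct, that belong to the other player. Each sink has payoff $0$ or $1$, and player 1 wins if play ends at payoff $1$. A query reveals the successors or the payoff of one vertex.

**Theorem 3.** Let $\ell\ge2$ be an integer, $h=\ell^2$ and $n=202(A+3)A^{5\ell}T$. There is a random game graph with $h+1$ layers of $2n$ vertices, together with a random start vertex in the top layer, for which the following holds. If an $(N,M)$-algorithm names the winner at the start vertex with probability at least $2/3$, then
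$$M\ge \frac{b^h}{8(6A)^{\ell}}.$$

The size of the graph is nearly linear in $T$. Merely making the graph so large that the algorithm never sees a transposition would, by the birthday bound, take about $T^2$ vertices. That would give the wrong exponent below.

**Theorem 4.**

(a) In the exact model, $\varepsilon^*(N,M)\ge c\,e^{-C\sqrt{L_M}}\,T^{-1/D}M^{-1/\kappa_b}$.

(b) In the exact model, every deterministic $(N,M)$-algorithm has worst-case error at least $c\,T^{-1/D}M^{-1/\kappa_A}$.

(c) In the noisy model with $N=0$, accuracy $\varepsilon\to0$ requires $M\ge\varepsilon^{-p_-+o(1)}$, where
$$p_-=2+\frac{(\log b-2\lambda)_+}{\lambda+(\log A)/D}.$$

## 6 Implementation: Pruned Search and Local Interpolation

**Improvement Module: Randomized Pruning.** The module considers a look-ahead tree whose leaves are scored using $U$, and locates its minimax value by bisection. Each comparison examines moves in random order and stops at the first winning move.

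**Proposition 5.** This module satisfies Property 1 with $(\kappa,\nu)=(\kappa_b,0)$ in the exact model, and with $(\kappa,\nu)=(\max\{2,\kappa_b\},2)$ in the noisy model. In the exact model, calls with $\delta/\varepsilon=2\Lambda$ can be made to never fail.

**Supervised Learning Module: Local Interpolation.** The module interpolates the labels by a polynomial on each cell of a grid. For $\beta\le1$ this is the nearest neighbor rule.

**Proposition 6.** Under Assumption 1, this module satisfies Property 2.

**Rates of the Instance.** Substituting these propositions into Theorem 2 and comparing with Theorem 4 gives the answer to our question.

**Theorem 7.**

1. In the exact model, for all $N\ge0$ and $M\ge1$,
$$c\,e^{-C\sqrt{L_M}}\;\le\;\frac{\varepsilon^*(N,M)}{(N+M)^{-1/D}\,M^{-1/\kappa_b}}\;\le\; C L_M^{C}.$$
2. In the exact model with $N=0$, the number of queries needed for accuracy $\varepsilon$ is $\varepsilon^{-p+o(1)}$, where
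$$p=\frac{\log b}{\lambda+(\log b)/D}.$$
3. In the noisy model with $N=0$, this number lies between $\varepsilon^{-p_-+o(1)}$ and $\widetilde O(\varepsilon^{-p_+})$, where
$$p_+=2+\frac{(\log b-2\lambda)_+}{\lambda+(\log b)/D}.$$
In particular, it is $\widetilde O(\varepsilon^{-2})$ if and only if $b\gamma^2\le1$.

For $N\ge M$, the curves of equal error are, to leading order, lines of slope $-\kappa_b/D$ in the $(\log N,\log M)$ plane. This is the form of the law that Jones observed, although our model does not predict his constant.

To illustrate Part 2, take $A=2$, $d=4$, $\beta=1$ and $\gamma=2^{-1/4}$. The exponents of $1/\varepsilon$ are as follows.

| Method | Exponent |
|---|---|
| Grid alone | $4$ |
| Pruned search alone | $\approx3.01$ |
| Grid with full-width search | $2$ |
| Algorithm 1 (optimal) | $\approx1.72$ |

## 7 Conclusion

For alternating games with exact rewards and smooth values, EIS followed by a pruned search attains the optimal exponents for every division of the budget. Two questions remain. One is to close the gap between $p_-$ and $p_+$ when $b\gamma^2>1$. The other is whether Theorem 3 still holds when the edges of the graph are known and only the payoffs are hidden.

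# Appendices

## A Preliminary Facts

The number $b$ is the positive root of $x^2-\frac{A-1}2x-A$. Evaluating this polynomial at $1$, $A/2$ and $A$ gives
$$b=\frac{A-1}2+\frac Ab,\qquad b>1,\qquad 1<\frac Ab\le2. \tag{1}$$

For a game graph, let $W(v)$ be the payoff at a sink, and let $W(v)=\gamma\operatorname{opt}_aW(v_a)$ at an inner vertex with successors $v_a$.

**Lemma 8.** There is a constant $c_0\in(0,1]$ such that the following holds whenever $0<u\le c_0n_0^{-1/D}$. Every game graph with at most $n_0$ vertices embeds in a game satisfying Assumption 1, in which each vertex $v$ has a known state $s_v$ with $V^*(s_v)=uW(v)$. One query to the graph simulates one query to this game.

*Proof.* Divide $[0,1)^d$ into half-open cubes of side $1/G$, where $G=\lceil n_0^{1/d}\rceil$. Assign distinct cubes to the vertices, in any way. Place the cube of $v$ in its owner's copy of $[0,1]^d$, and let $s_v$ be its center. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(-1/4,1/4)^d$ with $\psi(0)=1$. Call the two states $(i,(1,\dots,1))$ *idle*.

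Consider the state $s_v+z/G$ in the cube of $v$.

- If $v$ is inner, action $a$ pays $0$ and leads to $s_{v_a}+z/G$.
- If $v$ is a sink, every action pays $uW(v)\psi(z)$ and leads to the other player's idle state.

All remaining states pay $0$ and lead to the other player's idle state.

Since $\psi\ge0$, the function equal to $uW(v)\psi(z)$ on these cubes and to $0$ elsewhere solves the Bellman equation. It is a sum of bumps with separated supports, so its Hölder norm is at most $CuG^\beta$. This is at most $1$ for small $c_0$. The claim about queries is immediate from the construction. ∎

## B Proof of Theorem 2

Step 2 produces at most $C2^{JD}$ labels. Suppose $U_{j-1}$ has accuracy $2^{1-j}$. By Hoeffding's inequality, each label of iteration $j$ then misses its target with probability at most $e^{-R/8}$. Take $R$ odd and of order $J$, large enough that these probabilities sum to at most $1/12$. If the calls never fail, take $R=1$.

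Since $\|U_0-V^*\|_\infty\le1$, Property 2 and induction give $\|U_J-V^*\|_\infty\le2^{-J}$ with probability at least $11/12$.

Every call in Step 2 has accuracy ratio $2\Lambda$. The cost of Step 2 is therefore at most
$$\sum_{j=1}^J CR\,2^{jD}2^{j\nu}\le C_1R\,2^{J(D+\nu)}.$$
Choose the largest $J\ge1$ for which the right side is at most $T/4$, or $J=0$ if there is none. Then $2^{-J}\le CL_T^{C}\delta_T$, and $2^{-J}\le C\delta_T$ when $R=1$.

If $N\ge M$, run Step 2 before $s$ is revealed. Otherwise run it afterwards, using $T/4\le M/2$. In both cases at least $M/2$ queries remain for Step 3.

Set $\delta=\max\{2^{-J},\delta_T\}$ and $x=\big(M\delta_T^\nu/(C_2L_M^5)\big)^{1/\kappa}$, with $C_2\ge1$. If $x<1$, output $U_J(s)$. Otherwise make the final call with $\varepsilon=\delta/x$. Since $x\le M^{1/\kappa}$, this call costs at most $C\delta_T^{-\nu}x^\kappa L_M^5$, which is at most $M/2$ for large $C_2$.

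With probability at least $1-\frac1{12}-\frac14=\frac23$, the error is at most $\delta/\max\{1,x\}$. This gives the stated bound. ∎

## C Proof of Theorem 3

We first show that a game tree stays hard when a sparse random set of its values is revealed. We then show that transpositions reveal no more than that.

We use the hard distribution of Saks and Wigderson. In a *reluctant tree*, each inner node $v$ of a complete $A$-ary tree independently chooses a uniformly random *special child*. That child gets the bit $1-X_v$, where $X_v$ is the bit of $v$. The other children get the bit $1$. Thus $X_v$ is the NAND of the bits of its children, and $X_v=1$ means that the player to move wins.

Let $e(v)$ be the leaf reached from $v$ by following special children. We call $e(\text{root})$ the *special leaf*. Given all special choices, it is the only leaf whose bit depends on the bit of the root.

### C.1 Two Useful Lemmas

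The first lemma recasts the Saks–Wigderson induction as a bound on hitting the special leaf. Bounds of this form were used for recursive majority by Jayram et al. (2003).

**Lemma 9.** In a reluctant tree of height $\ell$ with a fixed root bit, every algorithm that queries leaves satisfies
$$\mathbb E[\text{number of queries}]\ge\tfrac12\,b^\ell\;\mathbb P(\text{the special leaf is queried}).$$

*Proof.* Call $v$ *resolved* if $e(v)$ is queried. Let $n_k^z$ be the expected number of resolved nodes of height $k$ with bit $z$. We claim that, for $1\le k\le\ell$,
$$n_{k-1}^0=n_k^1,\qquad n_{k-1}^1\ge A\,n_k^0+\tfrac{A-1}2\,n_k^1. \tag{2}$$
The equality holds because a non-root node has bit $0$ exactly when it is the special child of a node with bit $1$.

For the inequality, fix $v$ of height $k$ with children $v_1,\dots,v_A$. Condition on the algorithm's coins and on every special choice except that of $v$. This fixes $X_v$ and all leaf bits except those of $e(v_1),\dots,e(v_A)$. Consider the reference run in which every $v_i$ has bit $1$, and suppose it resolves $t$ of these children.

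If $X_v=0$, the actual run is the reference run. It resolves $t$ children with bit $1$, and it resolves $v$ with probability $t/A$.

If $X_v=1$, the two runs agree until the special child is resolved. Hence $v$ is again resolved with probability $t/A$. The $j$-th child resolved in the reference run is resolved in the actual run, with bit $1$, whenever the special child is not among the first $j$. The expected number of resolved children with bit $1$ is therefore at least
$$\sum_{j=1}^t\frac{A-j}A\ge\frac{A-1}2\cdot\frac tA.$$
Averaging and summing over $v$ proves (2).

Put $\Phi_k=n_k^1+(A/b)n_k^0$. By (1) and (2), $\Phi_{k-1}\ge b\,\Phi_k$. The expected number of queries is at least $\Phi_0/2$, and $\Phi_\ell$ is at least the probability that the root is resolved. ∎

**Lemma 10.** In the setting of Lemma 9, let $\ell\ge2$, and suppose the bit of at most one fixed leaf is given for free. Then
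$$\mathbb E[\text{paid queries}]\ge\frac{b^\ell}{6A}\,\mathbb P(\text{the special leaf is paid for}).$$

*Proof.* We may assume that the algorithm is deterministic, that there is a free leaf $w$, and that the expected number $m$ of paid queries is positive.

The leaf $w$ has bit $1$ if it is not a special child. It has bit $0$ if it is a special child and its parent is not. So each value of its bit has probability at least $1/(2A)$. The algorithm pays at least once for one of these values, which gives $m\ge1/(2A)$.

Charging for $w$ and applying Lemma 9, we obtain
$$3Am\ge m+1\ge\tfrac12b^\ell\,\mathbb P(\text{the special leaf is paid for}).\qquad∎$$

### C.2 Trees with Revealed Values

**Lemma 11.** Consider a reluctant tree of height $h=\ell^2$, $\ell\ge2$, with a uniformly random root bit. Mark each node with probability $\eta\le A^{-5\ell}$, independently of everything else. An algorithm is told which nodes are marked and what their bits are, and it pays to query other leaves. If it guesses the root bit with probability at least $3/5$, its expected number of paid queries is at least $b^h/(8(6A)^\ell)$.

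*Proof.* We remove $\ell$ levels at a time. In experiment $i$, the tree has height $h-i\ell$. Inner nodes are marked with probability $\eta$ and leaves with probability $\eta_i$, all independently, where $\eta_0=\eta$. Given an algorithm $\mathcal B_i$ for experiment $i$ with expected cost $m_i$, we construct an algorithm $\mathcal B_{i+1}$ with the same success probability.

In experiment $i$, call the subtree rooted at a node $v$ of height $\ell$ a *block*. Declare $v$ marked in experiment $i+1$ if at least one of the following holds:

1. an inner node of its block, including $v$, is marked;
2. at least two leaves of its block are marked;
3. the leaf $e(v)$ is marked.

These events depend only on the marks and special choices inside the block. They are therefore independent across blocks and independent of the upper tree. Their common probability satisfies
$$\eta_{i+1}\le A^\ell\eta+A^{2\ell}\eta_i^2+\eta_i.$$
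Since $2^{\ell+1}\le A^{2\ell}$, induction gives $\eta_i\le(2^{i+1}-1)A^\ell\eta\le A^{-2\ell}$ for all $i\le\ell$.

Algorithm $\mathcal B_{i+1}$ samples the marks and special choices of each block, conditionally on whether its root $v$ is declared marked. It then runs $\mathcal B_i$. If $v$ is declared marked, $\mathcal B_{i+1}$ knows every bit in the block. Otherwise it knows every leaf bit except that of the unmarked leaf $e(v)$, and it pays for $v$ when $\mathcal B_i$ pays for $e(v)$. This reproduces experiment $i$ exactly.

To bound the cost, fix $v$ and work in experiment $i$. Condition on all marks, the root bit, the coins, and the special choices outside the block of $v$. If event 1 or 2 holds, $\mathcal B_{i+1}$ does not pay for $v$. Otherwise $\mathcal B_i$ acts on this block as an algorithm with at most one free leaf, and Lemma 10 applies. Summing over blocks gives
$$m_{i+1}\le6A\,b^{-\ell}\,m_i.$$

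Experiment $\ell$ has a single node, so its success probability is at most $\frac12+\frac12(\eta_\ell+m_\ell)$. Since $\eta_\ell\le1/16$, we obtain $m_\ell\ge1/8$. Hence $m_0\ge\frac18\big(b^\ell/(6A)\big)^\ell$. ∎

### C.3 From Trees to Graphs

**The random graph.** Layers $0,\dots,h$ each have $2n$ labelled vertices. Independently in each layer, a uniformly random half receive the hidden bit $0$, and the rest receive $1$.

Each vertex of layer $k\ge1$ chooses a uniformly random special action. This prescribes the bits of its successors, as in a reluctant tree. Each successor is then chosen independently and uniformly among the $n$ vertices of layer $k-1$ with the prescribed bit.

Player 1 owns the even layers, and each vertex of layer $0$ pays its bit. The start vertex is uniform in layer $h$. By induction, a vertex $v$ of layer $k$ satisfies
$$W(v)=\gamma^kX_v\quad(k\text{ even}),\qquad W(v)=\gamma^k(1-X_v)\quad(k\text{ odd}). \tag{3}$$
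Naming the winner is therefore the same as naming the bit of the start vertex.

Let $Q=(A+3)T$ and $\theta=2Q/n=A^{-5\ell}/101$.

**Step 1. Generating the graph on demand.** Call a vertex *seen* once it has been queried, returned as a successor, or given as the start. At most $(A+1)T+1\le Q$ vertices are ever seen. The likelihood of the revealed edges depends only on the bits of seen vertices. Given these edges and bits, the remaining bits of each layer are therefore uniformly arranged.

Define a *draw* with parameters $(k,z)$ as follows. It returns each seen vertex of layer $k$ with bit $z$ with probability $1/n$. Otherwise it returns a uniformly random unseen vertex of layer $k$ and gives it the bit $z$.

The whole interaction can be generated by draws.

- The start vertex is a draw in layer $h$ with a fair bit $z$.
- The first query to an inner vertex chooses its special action and makes $A$ draws. Later queries repeat the answer.
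- A query to an unseen vertex first needs its bit. Repeat draws in its layer, with fresh fair bits, until one would return an unseen vertex. Give that bit to the queried vertex instead.

The last procedure selects $z$ with probability proportional to the number of unseen vertices with bit $z$, as required. It takes at most two draws in expectation, since $Q\le n/2$. The expected total number of draws is thus at most $(A+2)T+1\le Q$.

**Step 2. Implementing a draw.** Give each seen vertex $v$ independent uniform variables $Y_{v,1},Y_{v,2},\ldots$ in $[0,1]$. Each draw tosses a coin that makes it *exceptional* with probability $\theta$.

The $t$-th exceptional draw scans the seen vertices $v_1,v_2,\ldots$ in order of appearance. It selects the first $v_j$, if there is one, with
$$Y_{v_j,t}\le\frac1{2Q-j+1}.$$
If the selected vertex has the required layer and bit, the draw returns it. In every other case, including every non-exceptional draw, the draw returns an unseen vertex.

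By a telescoping product, a scan selects each seen vertex with probability $1/(2Q)$. Since $\theta/(2Q)=1/n$, the draw has the correct law. By Wald's identity and Markov's inequality, more than $100\theta Q$ exceptional draws occur with probability at most $1/100$.

**Step 3. Linking the graph to a tree.** Take a reluctant tree of height $h$ with a fair root bit. Give each node $w$ its own coin and its own sequence $(Y_{w,t})_t$.

The *draw of $w$* uses the bit $X_w$ and the coin of $w$. Produce the start vertex by the draw of the root. If the draw of $w$ returns an unseen vertex $v$, we say that $v$ is *linked* to $w$. Then $v$ inherits the sequence of $w$. If $v$ is inner and is later queried, its successors are produced by the draws of the children of $w$. All other draws and vertices use auxiliary randomness.

Each special choice, coin and uniform variable is used at most once, and the past determines which one is used next. The interaction therefore still has the law described in Step 1.

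**Step 4. The reduction.** Mark $w$ if its coin is exceptional, or if $Y_{w,t}\le1/Q$ for some $t\le100\theta Q$. The marks are independent of each other and of the tree. Their common probability is at most $101\theta=A^{-5\ell}$.

Now consider a tree algorithm in the setting of Lemma 11. It samples the coins and sequences conditionally on the marks. It then runs the graph algorithm through Step 3, and gives up if the number of exceptional draws exceeds $100\theta Q$.

The tree algorithm generates the bits of unlinked vertices itself. It needs the actual value of a tree bit $X_w$ in only three situations:

1. the draw of $w$ is exceptional;
2. a scan selects the vertex linked to $w$;
3. the graph algorithm queries a sink linked to $w$.

In the first situation, $w$ is marked. In the second, $w$ is also marked, because every scan threshold is at most $1/Q$. Only the third requires payment.

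Linked vertices exist only after the start is revealed, so at most $M$ queries are paid for. The tree algorithm finds the root bit with probability at least $2/3-1/100>3/5$. Lemma 11 completes the proof. ∎

## D Proof of Theorem 4

**Part (a).** Let $\ell\ge2$ be the least integer with $b^{\ell^2}/(8(6A)^\ell)>M$, and let $h=\ell^2$. By minimality, $\ell\le C\sqrt{L_M}$ and $b^h\le Me^{C\ell}$.

The graph of Theorem 3 has $n_0=2n(h+1)\le Te^{C\ell}$ vertices. Embed it by Lemma 8 with $u=c_0n_0^{-1/D}$, using a fixed assignment of cubes. By (3), the value of the start state is $0$ or $\gamma^hu$, according to the winner. An error below $\gamma^hu/2$ would contradict Theorem 3. Therefore
$$\varepsilon^*(N,M)\ge\tfrac12\,u\,(b^h)^{-1/\kappa_b}\ge c\,e^{-C\ell}\,T^{-1/D}M^{-1/\kappa_b}.$$

**Part (b).** Let $h$ be the least integer with $A^h>M$. Put $n_0=N+2A^h\le CT$ and $u=c_0n_0^{-1/D}$. Answer every training query with reward $0$ and a move to the other player's idle state. These queries touch at most $N$ cubes of Lemma 8. Embed a complete alternating tree of height $h$ in the untouched cubes, and start at its root.

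An adversary can keep the bit of a node undecided until its last leaf is read, and then choose that bit freely. This follows by induction on the height: give the bit $1$ to every child except the last one to be decided.

Since $M<A^h$, two games with different winners produce the same answers. On one of them the error is at least $\gamma^hu/2\ge c\,T^{-1/D}M^{-1/\kappa_A}$.

**Part (c).** First embed a single sink with $u=3\varepsilon$ and payoff $0$ or $1$. The two laws of the interaction have Kullback–Leibler divergence at most $Mu^2/2$. Their total variation distance must be at least $1/3$, so Pinsker's inequality gives $M\ge c\,\varepsilon^{-2}$. This settles the case $b\gamma^2\le1$.

Otherwise, embed a reluctant tree of height $h=\ell^2$ with a fair root bit, taking $u=c_0(2A^h)^{-1/D}$. Choose the largest $\ell$ with $\gamma^hu>2\varepsilon$. Then
$$\gamma^hu\le\varepsilon e^{C\ell},\qquad h=(1+o(1))\,\frac{\log(1/\varepsilon)}{\lambda+(\log A)/D}.$$

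Only queries in the cubes of leaves carry information. Such a query at a leaf $w$ can be simulated from one sample of $\mathcal N(uX_w,1)$: multiply the sample by $\psi(z)$ and add Gaussian noise of variance $1-\psi(z)^2$.

Put $\eta=A^{-5\ell}$ and $K=\lfloor\eta^2/u^2\rfloor$. Let $P_x$ be the law of the first $K$ samples at a leaf with bit $x$. By Pinsker's inequality, $P_0$ and $P_1$ are within total variation distance $\eta$. Hence
$$P_x=(1-\eta)P+\eta P'_x$$
for probability laws $P,P'_0,P'_1$, where $P$ does not depend on $x$.

In the setting of Lemma 11, draw the first $K$ samples from $P'_{X_w}$ at marked leaves and from $P$ at unmarked leaves. Pay for a leaf only when a further sample is needed. This simulates the noisy algorithm exactly, with at most $M/(K+1)\le Mu^2/\eta^2$ paid queries. Lemma 11 gives
$$M\ge u^{-2}b^he^{-C\ell}\ge\varepsilon^{-2}(b\gamma^2)^he^{-C\ell}=\varepsilon^{-p_-+o(1)}.\qquad∎$$

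## E Proof of Proposition 5

**The look-ahead tree.** Let $h$ be the least integer with $\gamma^h\delta\le\varepsilon/4$. Then $h\le CL_{\delta/\varepsilon}$ and $\gamma^{-h}\le C\delta/\varepsilon$. Consider the tree of action sequences of length $h$ from $s$.

Label each edge leaving depth $k$ by the mean of $m_k$ observed rewards. In the exact model, $m_k=1$. In the noisy model,
$$m_k=\big\lceil2t_k^{-2}\log(32A^h)\big\rceil,\qquad t_k=\frac{\varepsilon\gamma^{-k}}{4h}.$$
A label is sampled when its edge is first traversed and is reused afterwards. For the analysis, we may regard all labels as drawn in advance.

Score a leaf by the discounted sum of the labels on its path, plus $\gamma^h$ times the value of $U$ at its state. Let $Z$ be the minimax value of these scores.

There are at most $2A^h$ edges. By the Gaussian tail bound, with probability at least $7/8$ every label at every depth $k$ has error at most $t_k$. Since max and min are non-expansive, on this event
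$$|Z-V^*(s)|\le\sum_{k<h}\gamma^kt_k+\gamma^h\delta\le\varepsilon/2.$$
In particular, $|Z-U(s)|\le2\delta$. Bisection on this interval finds $Z$ to within $\varepsilon/2$ using $\lceil\log_2(4\delta/\varepsilon)\rceil$ tests of the form "$Z\ge t$".

**The cost of a test.** A test is a win-or-lose game. Evaluate it recursively, taking children in uniformly random order and stopping at the first winning move.

Let $x_k$ and $y_k$ be the worst-case expected numbers of nodes visited $k$ levels below a node that is, respectively, lost or won for its mover. At a lost node, all children are won for their mover. At a won node, at most $(A-1)/2$ such children precede the first winning move in expectation. Thus $x_0=y_0=1$ and
$$x_k\le Ay_{k-1},\qquad y_k\le x_{k-1}+\tfrac{A-1}2\,y_{k-1}.$$
By (1) and induction, $x_k\le(A/b)b^k$ and $y_k\le b^k$.

A test therefore makes at most $2\sum_{k<h}b^{k+1}m_k$ queries in expectation. In the exact model this is at most $Cb^h\le C(\delta/\varepsilon)^{\kappa_b}$. In the noisy model it is at most
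$$Cb^h+Ch^3\varepsilon^{-2}\sum_{k<h}(b\gamma^2)^k\le Ch^4\,\delta^{-2}(\delta/\varepsilon)^{\max\{2,\kappa_b\}}.$$

Multiply by the number of tests, and stop the module if it would exceed eight times the resulting bound. By Markov's inequality, this adds at most $1/8$ to the failure probability. Property 1 follows.

In the exact model with $\delta/\varepsilon=2\Lambda$, the whole tree has constant size. No cutoff is needed, and the module never fails. ∎

## F Proof of Proposition 6

Divide each copy of $[0,1]^d$ into $G^d$ equal cubes. In each cube, place a scaled copy of a fixed tensor grid with $q+1$ points per axis, using the center when $q=0$. Interpolate the labels by a polynomial of degree at most $q$ in each variable. By scaling, the norm $\Lambda_0$ of this interpolation map in the supremum norm depends only on $d$ and $q$.

On each cube, Assumption 1 puts $V^*$ within $CG^{-\beta}$ of its Taylor polynomial of degree $q$. Interpolation reproduces that polynomial. Labels with error at most $\delta/\Lambda$ therefore give
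$$\|U-V^*\|_\infty\le\Lambda_0\,\delta/\Lambda+(1+\Lambda_0)\,CG^{-\beta}.$$
Take $\Lambda=2\Lambda_0$ and $G=\big\lceil(2(1+\Lambda_0)C/\delta)^{1/\beta}\big\rceil$. The error is then at most $\delta$, and the number of states used is at most $2(q+1)^dG^d=O(\delta^{-D})$. ∎
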